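# Sharp consistency conditions for Kaplan–Meier weighted estimators with censored dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract** Liang and de Uña-Álvarez (Ann Inst Stat Math 63:267–289, 2011) studied a conditional distribution estimator built from Kaplan–Meier weights, for α-mixing data, on intervals that stop short of the right endpoint of the observations. We determine when these weights can be used up to the endpoint. For iid data, Kaplan–Meier integrals are consistent for all integrable functions. We show that this fails for two independent stationary sequences of lifetimes and censoring times, under any prescribed positive bound on their mixing coefficients. Suppose next that the covariates and lifetimes have mixing rate $O(k^{-\gamma})$, and that the censoring sequence is ergodic and independent of them. The critical moment is then $r=1+1/\gamma$. For each marginal law and integrable function, we give a necessary and sufficient condition for weak consistency throughout this class. For $\gamma>5$, strong consistency holds for integrands in the Lorentz space $L^{r,1}$, and no weaker condition on their distribution suffices. Under second-order smoothness that is uniform in time, the conditional distribution estimator at a fixed covariate value is weakly consistent up to the endpoint, throughout the class, if and only if $\gamma>3/2$.

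**Keywords** Kaplan–Meier integral · Censored data · α-mixing sequence · Conditional distribution function · Law of large numbers · Counterexample

## 1 Introduction

Serial dependence in censored data can affect the censoring as well as the lifetimes. Successive procedures on one patient share a follow-up period, and consecutive readings of one instrument share a detection limit. Liang and de Uña-Álvarez (2011) studied nonparametric regression in a model that allows dependence in both sequences.

Let $\zeta_i=(X_i,T_i)$ be a stationary sequence of real covariates and nonnegative lifetimes, and let $\{C_i\}$ be a stationary sequence of nonnegative censoring times. The data are $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=I(T_i\le C_i)$ for $i\le n$. Write $F$, $G$, $H$ for the distribution functions (df) of $T_i$, $C_i$, $Y_i$, and $F_n$, $G_n$ for the Kaplan–Meier estimators of $F$, $G$. For a df $L$, put $\bar L=1-L$ and $\tau_L=\sup\{t:L(t)<1\}$. Many estimators are Kaplan–Meier integrals

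$$S_n(\varphi)=\sum_{i=1}^nW_{in}\,\varphi(X_i,Y_i),\qquad W_{in}=\frac{\delta_i}{n\bar G_n(Y_i)},\tag{1}$$

where $0/0=0$. Their target is $S(\varphi)=E[\varphi(X,T)I(T<\tau_H)]$. The choice $\varphi(x,t)=t$ gives the Kaplan–Meier mean. The conditional df estimator of Liang and de Uña-Álvarez corresponds to a kernel in $x$ times an indicator in $t$.

For iid observations the behaviour of (1) is well understood. Mauro (1985) showed that Kaplan–Meier integrals of nonnegative functions are never biased upwards. Stute and Wang (1993) proved that $S_n(\varphi)\to S(\varphi)$ a.s. for every integrable function of the lifetime, and Stute (1993) included covariates. These results need no restriction on how heavy the censoring is.

For dependent observations, consistency and Gaussian approximation of $F_n$ were studied by Ying and Wei (1994), Cai (1998, 2001), Fakoor and Nakhaee Rad (2008) and Anevski (2016). Kernel estimators with the weights (1) were studied by Guessoum and Ould-Saïd (2008) and by Liang and de Uña-Álvarez (2011). The latter authors point out, in their Remark 2(c), that iid results on $G_n$ cannot be borrowed under dependence. They show that replacing $G$ by $G_n$ is harmless on $[0,\tau]$ for fixed $\tau<\tau_H$. Monotonicity carries the consistency of $F_n$ itself to $\tau_H$, but it says nothing about unbounded integrands or kernels. We know of no earlier sharp consistency condition for these when both sequences are dependent.

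In this paper we show that the restriction $\tau<\tau_H$ cannot simply be dropped, however fast the mixing, and we find the exact conditions under which it can. The obstruction is easiest to see in the description of Efron (1967), in which a censored observation passes its mass to those still at risk. If a whole cluster of long lifetimes is censored together, one isolated survivor may inherit the mass of the cluster. Our examples exploit this effect, and our upper bounds show that nothing worse can happen.

We use the mixing coefficient

$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(\zeta_i,i\le0),\ B\in\sigma(\zeta_i,i\ge k)\},$$

with stationary sequences indexed by all integers. The corresponding coefficient of $\{C_i\}$ is $\alpha^*(k)$. For independent sequences, the coefficient of $\{(\zeta_i,C_i)\}$ is at most $\alpha(k)+\alpha^*(k)$.

The results are stated in Sect. 2 and proved in Sect. 3, using lemmas from the Appendix. Generic positive finite constants are denoted by $A$ and $c$. We write $E\varphi$ for $E\varphi(X,T)$.

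## 2 Estimators and main results

We work under the following assumptions.

- (C1) The sequences $\{\zeta_i\}$ and $\{C_i\}$ are stationary and independent of each other, $\{C_i\}$ is ergodic, and $F$ and $G$ are continuous.
- (C2) $\alpha(k)=O(k^{-\gamma})$, where $\gamma>0$.

Throughout, $r=1+1/\gamma$, and $\chi(k)$, $k\ge1$, is an arbitrary sequence of positive numbers. In all our examples $\{C_i\}$ is α-mixing and $\tau_G=\tau_F$. The whole lifetime distribution is then identified, and $S(\varphi)=E\varphi$.

### 2.1 Kaplan–Meier integrals

**Theorem 1** *For every $\chi$ there are sequences satisfying* (C1)*, with $ET<\infty$ and $\alpha(k)+\alpha^*(k)\le\chi(k)$ for all $k$, such that the Kaplan–Meier mean $\int t\,dF_n(t)$ is not bounded in probability.*

**Theorem 2** *Fix $\gamma>0$, a law of $(X,T)$ with $F$ continuous, and $\varphi$ with $E|\varphi|<\infty$. Consider the condition*

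$$\lim_{u\to\infty}u^{r}\,P\big(|\varphi(X,T)|>u,\ \bar F(T)<1/u\big)=0.\tag{2}$$

(i) *If* (2) *holds, then $S_n(\varphi)\to S(\varphi)$ in probability for all sequences with this marginal law that satisfy* (C1) *and* (C2).

(ii) *If* (2) *fails, there are sequences with this marginal law that satisfy* (C1)*,* (C2) *and $\alpha^*\le\chi$, for which $S_n(\varphi)$ does not converge to $S(\varphi)$ in probability.*

**Theorem 3** (i) *Suppose that* (C1) *and* (C2) *hold with $\gamma>5$. If*

$$\int_0^\infty P(|\varphi(X,T)|>u)^{1/r}\,du<\infty,\tag{3}$$

*then $S_n(\varphi)\to S(\varphi)$ a.s.*

(ii) *Let $\gamma>0$, and let $V\ge0$ be integrable with $\int_0^\infty P(V>u)^{1/r}du=\infty$. There are sequences satisfying* (C1)*,* (C2) *and $\alpha^*\le\chi$, and a function $\varphi$ of $t$ alone, such that $\varphi(T)$ has the law of $V$ and $P(\limsup_nS_n(\varphi)=\infty)>0$.*

*Remark 1* (a) For the Kaplan–Meier mean, (2) reads $u^{1+1/\gamma}\bar F(u)\to0$. It fails for Pareto lifetimes with index in $(1,1+1/\gamma]$.

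(b) A finite moment of order $r$ gives the weak law but not, in general, the strong law. For $\gamma>5$, any higher moment gives both.

(c) With $G$ in place of $G_n$, the ergodic theorem gives the strong law for all integrable $\varphi$. The failures are therefore caused entirely by the estimation of $G$.

(d) The positivity of $\chi$ in Theorem 1 is essential. If $\{\zeta_i\}$ is finitely dependent, or $\phi$-mixing with summable coefficients, Chebyshev's inequality gives Lemma 1 with $r=\kappa=1$. The proof of Theorem 2(i) then gives the weak law for every integrable $\varphi$.

*Remark 2* Theorem 2 is sharp for each individual function, whereas Theorem 3 is sharp among conditions on the distribution of $|\varphi(X,T)|$. The range $\gamma>5$ is that of the strong convergence theorems of Liang and de Uña-Álvarez (2011). We do not know whether Theorem 3(i) holds for all $\gamma>0$.

### 2.2 The conditional distribution function

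Let $l$ be the density of $X$, let $F(t|x)$ be the conditional df of $T$, and put $F_1(x,t)=F(t|x)l(x)$. The estimator studied by Liang and de Uña-Álvarez is $F_n(t|x)=F_{1n}(x,t)/l_n(x)$, where

$$F_{1n}(x,t)=\frac1{h_n}\sum_{i=1}^nW_{in}K\Big(\frac{x-X_i}{h_n}\Big)I(Y_i\le t),\qquad l_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$

Put $\Gamma_n(x)=\sup_{t<\tau_H}|F_n(t|x)-F(t|x)|$. We need two more assumptions.

- (D1) $K$ is bounded, vanishes outside $[-1,1]$ and has integral 1. Also $h_n\to0$ and $nh_n^2\to\infty$.
- (D2) $F_1(y,t)$ is twice differentiable in $y$, and $\sup_{y\in R,\,t<\tau_H}|\partial^2F_1(y,t)/\partial y^2|<\infty$.

**Theorem 4** *Let $K$ and $h_n$ satisfy* (D1).

(i) *Suppose that* (C1)*,* (C2) *and* (D2) *hold with $\gamma>3/2$, and that $l$ is continuous and positive at $x$. Then $\Gamma_n(x)\to0$ in probability.*

(ii) *There are sequences satisfying* (C1)*,* (C2) *and* (D2) *with $\gamma=3/2$ for which $\Gamma_n(0)$ does not tend to 0 in probability. If $\inf_nnh_n^{8/3}>0$, one can also have $\alpha^*(k)=O(k^{-3/2})$.*

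(iii) *For every $\chi$ there are sequences satisfying* (C1) *and $\alpha+\alpha^*\le\chi$, with the bound in* (D2) *holding over $t\le\tau$ for each $\tau<\tau_H$, for which $\Gamma_n(0)$ is not bounded in probability.*

*In* (ii) *and* (iii)*, $X$ is standard normal and the pairs $(X_1,X_{k+1})$, $k\ge1$, have uniformly bounded densities.*

*Remark 3* In (iii), take $\chi(k)=e^{-k}$, $h_n=n^{-1/5}$ and a symmetric Lipschitz kernel. All assumptions of Theorem 1 of Liang and de Uña-Álvarez (2011) then hold for every $\tau<\tau_H$. Yet at $\tau=\tau_H$ the estimator is not even bounded in probability at the single point $x=0$. For iid data with the same marginal laws, Mauro's inequality controls the tail and $\Gamma_n(0)\to0$ in probability. Their results on quantiles lying below a fixed $\tau<\tau_H$ are not affected.

## 3 Proof of main results

Under (C1), with probability one, no lifetime equals a censoring time and all uncensored observations lie below $\tau_H$. Put $R_n(t)=\sum_{i\le n}I(Y_i\ge t)$. Since $\bar F_n(t-)\bar G_n(t-)=R_n(t)/n$,

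$$W_{in}=\frac{\delta_i\bar F_n(T_i-)}{R_n(T_i)},\qquad\sum_{i\le n}W_{in}I(T_i>t)\le\bar F_n(t).\tag{4}$$

If $\{\zeta_i\}$ is α-mixing, then $\{(\zeta_i,C_i)\}$ is ergodic. The empirical subdistribution functions of $(Y_i,\delta_i)$ therefore converge uniformly a.s. On $[0,\tau]$ with $\tau<\tau_H$, the product-limit estimator depends continuously on these functions (Gill and Johansen 1990). By the ergodic theorem, for integrable $\varphi$,

$$\sup_{t\le\tau}|G_n(t)-G(t)|\to0,\qquad S_n(\varphi I(T\le\tau))\to E[\varphi I(T\le\tau)]\quad a.s.\tag{5}$$

For the positive results it remains to control $S_n(\varphi_\tau)$, where $\varphi_\tau=|\varphi|I(\tau<T<\tau_H)$.

**Reduction for the upper bounds.** Condition on the censoring sequence, and apply the map $t\mapsto-\ln\bar F(t)$ to all times. Almost surely this preserves the order between any lifetime and any other lifetime or censoring time, so it preserves the weights (4). We may thus assume that $T$ is standard exponential and that the $C_i\in[0,\infty]$ are constants. By ergodicity, we may also assume that each set $\{i\ge1:C_i\ge s\}$ is empty or infinite. We call this the *reduced model*. Our bounds in it do not depend on the $C_i$, so they also hold unconditionally.

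Let $J(s,M)$ consist of the first $M$ elements of $\{i\ge1:C_i\ge s\}$, if there are any. Put

$$N_n(s)=\sum_{i\le n}I(C_i\ge s),\qquad\tilde S_n(\varphi)=\sum_{i\le n}\frac{\delta_i\varphi(\zeta_i)}{N_n(T_i)}.$$

The $\zeta_i$ have a common law. Hence, for $\varphi\ge0$ and Borel sets $B$,

$$E\tilde S_n(\varphi)\le E\varphi,\qquad\sum_{i\ge1}P\big(\zeta_i\in B,\ i\in J(T_i,M)\big)\le MP(\zeta_1\in B).\tag{6}$$

Given thresholds $\nu_m\in[1,\infty]$ that tend to infinity, let $m_n$ be the least integer $m\ge0$ with $N_n(m+1)<\nu_{m+1}$. Call an uncensored index $i\le n$ *late* if $T_i>m_n$ and $N_n(T_i)<\nu_{m_n+1}$, and *early* otherwise. Then $N_n(m)\ge\nu_m$ for $1\le m\le m_n$, and

$$i\text{ early and }m<T_i\le m+1\quad\Longrightarrow\quad m\le m_n\text{ and }N_n(T_i)\ge\nu_{m+1}.\tag{7}$$

**Random blocks.** Rare long excursions are a classical way of showing that mixing conditions are sharp; see Doukhan et al. (1994). We use the following version. Let $\eta_{ij}$, $i\in\mathbb Z$, $j\ge1$, be independent Bernoulli variables whose law depends only on $j$. If $\eta_{ij}=1$, a block of kind $j$ starts at site $i$. It occupies the translate by $i$ of a fixed subset of $\{0,\dots,D_j-1\}$.

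Suppose that the value at each site is determined, by a shift-invariant rule, from the blocks occupying it and an auxiliary iid variable. The resulting sequence is stationary, and its $k$th mixing coefficient is at most

$$\sum_{j:D_j>k}D_jP(\eta_{0j}=1).\tag{8}$$

Indeed, recompute the values at sites $i\ge k$ without the blocks that start at sites $i\le0$. They become independent of the past, and they change with probability at most (8).

We also use the following consequence of $1-p\ge e^{-2p}$ for $p\le1/2$.

- (E) Suppose that independent events have probabilities at most $1/2$ with sum at most $\mu$, and that the sum over some subfamily is at least $\mu'$. Then, with probability at least $\mu'e^{-2\mu}$, exactly one event occurs and it belongs to the subfamily.

**Construction of the lifetimes.** Take integers $L_j\ge2$ and numbers $a_j>0$ with $a_1\le1/2$ and $a_{j+1}\le a_j/2$. Define $\pi_j$ by $(1-\pi_j)^{L_j}=(1-a_j)/(1-a_{j+1})$, and put $b_j=\pi_j(1-a_{j+1})$. Then

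$$a_j/2\le L_j\pi_j\le2a_j,\qquad\pi_j/2\le b_j\le\pi_j.\tag{9}$$

A *cluster* of kind $j$ is a block that starts at $i$ with probability $\pi_j$ and occupies the $L_j$ sites $i,i+1,i+3,\dots,i+2L_j-3$. Site $i$ is its *head*. All its other sites have the opposite parity. The *level* of a site is the largest kind of a cluster occupying it, or 0 if there is none. A site has level at least $j$ with probability $a_j$. It has level $j$ and heads a cluster of kind $j$ with probability $b_j$.

Given a law of $(X,T)$ with $F$ continuous, take $s_j$ with $\bar F(s_j)=a_j$, and any sets $B_j\subset\{s_j<T\le s_{j+1}\}$ of probability $b_j$. Given the clusters, draw the $\zeta_i$ independently from the law of $(X,T)$ conditioned on the following sets:

- $\{T\le s_1\}$, if $i$ has level 0;
- $B_j$, if $i$ has level $j$ and heads a cluster of kind $j$;
- $\{s_j<T\le s_{j+1}\}\setminus B_j$, for the other sites of level $j$.

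The sequence has the given marginal law. By (8) and (9),

$$\alpha(k)\le8\max\{a_j:2L_j>k\}.\tag{10}$$

We call the construction *sparse* if $a_{j+1}\le a_j/(8L_j)$ for all $j$. Matching censoring sequences are provided by Lemmas 5 and 6.

*Proof of Theorem 1* We may assume that $\chi(k)\le k^{-2}$. Use a sparse construction with $L_j=4^j$ and $16a_j\le\min_{k\le2L_j}\chi(k)$, so that $\alpha\le\chi/2$. The covariate plays no role.

Put $s_1=1$ and $s_{j+1}=2^j/a_j+1$. Let $F$ spread mass $1-a_1$ uniformly on $(0,1]$, mass $a_j-a_{j+1}-b_j$ uniformly on $(s_j,s_j+1]$, and mass $b_j$ uniformly on $B_j=(s_{j+1}-1,s_{j+1}]$. Both $a_js_j$ and $b_js_{j+1}$ are $O(2^{-j})$, so $ET<\infty$.

Apply Lemma 6 with $n_j$ so large that $\alpha^*\le\chi/2$. For infinitely many $j$, with probability at least $c$, the sample of size $n_j$ has an observation in $B_j$ of weight at least $a_j/4$. The Kaplan–Meier mean is then at least $2^j/4$. □

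*Proof of Theorem 2* *Step 1.* For $\varphi\ge0$ put $\Delta(\varphi)=\sup_{u\ge1}u^rP(\varphi>u,\bar F(T)<1/u)$. With $\kappa$ as in Lemma 1, we show that, for every $n$,

$$P\big(S_n(\varphi)>5e^7\big)\le E\varphi+A\,\Delta(\varphi)^{\kappa/(1+\kappa)}.\tag{11}$$

Work in the reduced model with $\nu_m=\lambda e^{rm}$, where $\lambda\ge1$. Apply Lemma 2 with $N=\nu_{m_n}$ and sum over $m$. Outside an event of probability $A\lambda^{-\kappa}$, we obtain $\bar F_n(m)\le e^{6-m}$ for all $m\le m_n$.

For $M\le n$, let $J^M$ index the $M$ largest of $C_1,\dots,C_n$, with ties broken arbitrarily. By Lemma 1, outside another event of probability $A\lambda^{-\kappa}$,

$$\sum_{j\in J^M}I(T_j>m+1)\ge Me^{-m-1}/2$$

for all $m\le m_n$ and all powers of two $M\in(\nu_{m_n}/2,n]$.

An early index has $N_n(T_i)\ge\nu_{m_n}$. Choose $M$ with $M\le N_n(T_i)<2M$. Then (4) and (7) give $W_{in}\le4e^7/N_n(T_i)$. So the early indices contribute at most $4e^7\tilde S_n(\varphi)$, and $P(\tilde S_n(\varphi)>1)\le E\varphi$.

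The late indices have total weight at most $e^{6-m_n}$. By (6), the probability that one of them has $\varphi(\zeta_i)>e^{m_n}$ is at most

$$\nu_{m_n+1}P(\varphi>e^{m_n},\,T>m_n)\le e^r\lambda\Delta(\varphi).$$

Otherwise they contribute at most $e^6$. Optimizing over $\lambda$ gives (11).

*Step 2.* Assume (2) and fix $0<\epsilon<1$. The expression whose supremum is $\Delta(\varphi_\tau/\epsilon)$ is at most $u^rP(|\varphi|>\epsilon u,\bar F(T)<1/(\epsilon u))$, which is small for large $u$. It is also at most $u^rP(\tau<T<\tau_H)$. Hence $\Delta(\varphi_\tau/\epsilon)\to0$ as $\tau\uparrow\tau_H$. Since $E\varphi_\tau\to0$ as well, (5) and (11) prove (i).

*Step 3.* If (2) fails, there are $c_0\in(0,1)$ and $u_j\to\infty$ such that

$$P(|\varphi|>u_j,\ \bar F(T)<1/u_j)\ge c_0u_j^{-r}.$$

Put $a_j=1/u_j$ and $L_j=\lceil4u_j^{1/\gamma}/c_0\rceil$, and pass to a subsequence for which the construction is sparse. Both $b_j$ and $a_{j+1}$ are at most $c_0u_j^{-r}/2$. The law of $(X,T)$ has no atoms, so we can choose $B_j$ inside $\{|\varphi|>u_j,\ s_j<T\le s_{j+1}\}$. By (10), (C2) holds.

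Apply Lemma 6 with $n_j$ so large that $\alpha^*\le\chi$. Along a subsequence, $S_{n_j}(\varphi I(T\le s_j))\to E\varphi$ in probability. With probability at least $c$, the rest of $S_{n_j}(\varphi)$ is a single term of absolute value at least $a_ju_j/4=1/4$. This proves (ii). □

*Proof of Theorem 3* *Step 1.* Let $\gamma>5$ and $\varphi\ge0$, and let $\theta$ be the integral in (3). We prove that, for an absolute constant $A_1$,

$$P\Big(\sup_nS_n(\varphi)>A_1\Big)\le A\theta^{1-5/\gamma}.\tag{12}$$

The integral (3) for $\varphi_\tau/\epsilon$ tends to 0 as $\tau\uparrow\tau_H$, by dominated convergence. So (5) and (12) imply (i).

We may assume that $\lambda:=(2\theta)^{-1/\gamma}\ge4$. Work in the reduced model and put

$$x_m=e^{rm}P(\varphi>e^m),\qquad\nu_{m+1}=x_m^{-1/(1+\gamma)}e^{r(m+1)},\qquad m\ge0.$$

Then $\sum_mx_m^{1/r}\le2\theta$, and hence $\nu_{m+1}\ge\lambda e^{r(m+1)}$. Minkowski's inequality gives $(E\varphi^r)^{1/r}\le\theta$. By Lemma 2, by (6) and by Lemma 3 respectively, the following hold for all $n$ at once, outside an event of probability $A\theta$:

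- (a) $\bar F_n(m)\le e^{6-m}$ for all $m\le m_n$;
- (b) every late index has $\varphi(\zeta_i)\le e^{m_n}$;
- (c) $\tilde S_n(\varphi)\le1$.

Here we used $(\nu_{m+1}e^{-r(m+1)})^{-\gamma}=x_m^{1/r}$ and $\nu_{m+1}P(\varphi>e^m)=e^rx_m^{1/r}$. If $x_m=0$, the corresponding exceptional events are null. By (a) and (b), the late indices contribute at most $e^6$.

To an early index $i$, attach the integer $m$ with $m<T_i\le m+1$, the power of two $M$ with $M\le N_n(T_i)<2M$, and $\rho=Me^{-rm}$. By (7), $\rho\ge\lambda$. We distinguish three cases.

First, suppose that $\varphi(\zeta_i)\le e^m\rho^{-1/2}$. Let $m'$ be the largest $m$ attached to an early index. Since $M$ is nonincreasing in $T_i$, we have $\rho\ge e^{r(m'-m)}$. By (a) and (4), these indices contribute at most $e^6\sum_{d\ge0}e^{-d/2}$.

Second, suppose that $\sum_{j\in J(T_i,M)}I(T_j>m+1)\ge Me^{-m-1}/4$. This sum is a lower bound for $R_n(T_i)$, so $W_{in}\le8e^7/N_n(T_i)$. By (c), these indices contribute at most $8e^7$.

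In the remaining case, the $i$th event in Lemma 4 occurs with $B=\{\varphi>e^m\rho^{-1/2},\ m<T\le m+1\}$. That event does not depend on $n$. By Markov's inequality, the probability that this case ever arises is at most

$$A\sum_{m,M:\ \rho\ge\lambda}\Big(\rho^{r/2-1}E[\varphi^rI(m<T\le m+1)]+M^{1-\gamma}e^{4m}\Big)\le A\theta^r+A\lambda^{5-\gamma}.$$

The last step uses $r<2$ and $e^m\le M$. This proves (12).

*Step 2.* For (ii), take an integer $p\ge2$ with $p^\gamma\ge2$, and put $L_j=p^j$ and $a_j=p^{-\gamma j}$. By (10), (C2) holds. Let $T$ be uniform on $(0,1)$ and let the $B_j$ be intervals of values of $T$. Put $\Pi_j=\sum_{k\ge j}b_k$, so that $\Pi_j\le3a_j^r$.

Let $Q(v)=\inf\{u\ge0:P(V>u)\le v\}$. Let $\varphi$ be the composition of $Q$ with a measure-preserving map of $(0,1)$ that sends each $B_j$ onto $(\Pi_{j+1},\Pi_j]$. Then $\varphi(T)$ has the law of $V$, and on $B_j$,

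$$\varphi\ge u_j:=\min\{Q(\Pi_j),1/a_j\}.$$

Since $\int_0^1Q(v^r)dv=\int_0^\infty P(V>u)^{1/r}du=\infty$, we have $\sum_ja_ju_j=\infty$. In particular $u_j\uparrow\infty$.

Fix an integer $g\ge1$ and put $N_j=L_j\lfloor u_j/g\rfloor$. Choose $j_1=j_1(g)$, strictly increasing in $g$, with $u_{j_1}\ge16g$. For $j\ge j_1$ we have $N_j\ge16L_j$ and $N_{j+1}\ge2N_j$. By (9), $N_j\pi_j\le2$ and $\sum_jN_j\pi_j=\infty$. So there is $j_2$ with

$$1\le\sum_{j=j_1}^{j_2}N_j\pi_j\le3.$$

Define a censoring pattern of length $D=N_{j_2}$ as follows. Put $z_i=\infty$ for even $i$. Put $z_i=s_j$ for odd $i\in(N_{j-1},N_j]$, $j_1\le j\le j_2$, where $N_{j_1-1}$ is read as 0. Put $\sigma=s_{j_1}$.

Consider all possible clusters of kinds $j\ge j_1$ that meet $[1,N_{j\wedge j_2}]$. Their probabilities sum to at most $\sum_{j\ge j_1}\pi_j(N_{j\wedge j_2}+2L_j)\le11$. Call such a cluster good if $j\le j_2$, its head is even, and it lies in $(N_j/2,N_j]$. The probabilities of the good clusters sum to at least $1/8$. By (E), with probability at least $c_1=e^{-22}/8$, exactly one of the clusters considered is present, and it is good.

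Let $R(N)=\sum_{i\le N}I(T_i>\sigma)$. By the maximal ergodic inequality, $R(N)\le2N\bar F(\sigma)/c_1$ for all $N$, except with probability $c_1/2$.

Suppose that both events occur, and let $j$ be the kind of the good cluster. Take the lifetimes $T_i>\sigma$ with $i\le N_j$, censored by the $z_i$. Just before time $s_j$ the whole cluster is at risk, so the Kaplan–Meier survival function of this sample is at least $L_j/R(N_j)$. After $s_j$ only the head is at risk. It is uncensored and lies in $B_j$. The Kaplan–Meier integral of $\varphi$ for this sample is therefore at least

$$\frac{L_ju_j}{R(N_j)}\ge\frac{c_1g}{2\bar F(\sigma)}.\tag{13}$$

*Step 3.* Apply Lemma 5 to these patterns, indexed by $g$, with $q_g=1/n_g$. Take $n_g$ so large that its hypotheses hold and $\alpha^*\le\chi$. With probability tending to $1/(2e)$, exactly one censoring block of the $g$th scheme meets $[1,n_g]$, and it lies in $(n_g/2,n_g]$. By independence and stationarity, Step 2 applies to the lifetimes in that block.

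Now (13) and Lemma 5(i) give, for infinitely many $g$,

$$P\Big(\max_{n_g/2\le n\le n_g}S_n(\varphi)\ge c_1g/8\Big)\ge c.$$

With probability at least $c$, infinitely many of these events occur. This proves (ii). □

*Proof of Theorem 4* In all three parts $\sum_k\alpha(k)<\infty$, since in (iii) we may assume that $\chi(k)\le k^{-2}$. Thus $l_n(x)$ has variance $O(1/(nh_n^2))$, and $l_n(x)\to l(x)$ in probability.

*Step 1.* Let $f\ge0$ and $|f''|\le A$. Integrating $f(y+v)+f(y-v)\ge2f(y)-Av^2$ over $0\le v\le(f(y)/A)^{1/2}$ gives $f(y)^{3/2}\le A^{1/2}\int f$. Hence (D2) implies

$$F_1(y,t')-F_1(y,t)\le A\,(F(t')-F(t))^{2/3},\qquad t<t'<\tau_H,\ y\in R.\tag{14}$$

Put $\omega=P(\tau<T<\tau_H)$ and $\psi_n=(\epsilon h_n)^{-1}|K((x-X)/h_n)|I(\tau<T<\tau_H)$. By (14), $E\psi_n\le A\omega^{2/3}/\epsilon$. The event $\psi_n>u$ requires $|X-x|\le h_n$ and $uh_n\le A/\epsilon$. So (14) also gives

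$$\Delta(\psi_n)\le\frac A\epsilon\sup_{u\ge1}u^{1/\gamma}\min(\omega,1/u)^{2/3}\le\frac A\epsilon\,\omega^{2/3-1/\gamma}.$$

Let $\gamma>3/2$. By (11), the total contribution of the observations beyond $\tau$ to $F_{1n}(x,\cdot)$ tends to 0 in probability as $\tau\uparrow\tau_H$, uniformly in $n$. By (14), the corresponding increment of $F_1(x,\cdot)$ also tends to 0.

For $t\le\tau$, (5) allows us to replace $G_n$ by $G$. Given the censoring sequence, the resulting statistic has variance $O(1/(nh_n^2))$ and mean

$$\int K(v)\int_0^t\frac{\sum_{i\le n}I(C_i\ge s)}{n\bar G(s)}\,F_1(x-h_nv,ds)\,dv,$$

which tends to $F_1(x,t)$ a.s. The same argument applies to the positive and negative parts of $K$. These give monotone functions of $t$ with continuous limits, so the convergence is uniform on $[0,\tau]$. This proves (i).

*Step 2.* For the examples, take a rapidly increasing sequence $n_j$ and write $h_{(j)}=h_{n_j}$. Choose the parameters as follows.

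| | $a_j$ | $\beta_j$ | $d_j$ |
|---|---|---|---|
| (ii) | $8h_{(j)}$ | $h_{(j)}^{2/3}$ | $h_{(j)}^{1/3}$ |
| (iii) | $2^{j+4}h_{(j)}$ | $2^{-j-1}$ | $h_{(j)}$ |

Put $L_j=\lfloor a_j/(16\beta_jh_{(j)})\rfloor$. If the $n_j$ are large enough and increase fast enough, the construction is sparse, $L_j\ge8$, and

$$8\beta_jd_j\le a_j\le\beta_j\le\tfrac14,\quad h_{(j)}\le d_j\le1,\quad\beta_{j+1}\le\beta_j/2,\quad d_{j+1}\le d_j/2.$$

Let $w$ be smooth, with $I_{[-1,1]}\le w\le I_{[-2,2]}$. Let $X$ be standard normal. Define $\bar F(t|y)$ by linear interpolation in $t$ between

$$\bar F(0|y)=1,\qquad\bar F(j|y)=\theta_j+\beta_jw(y/d_j)\quad(j\ge1),$$

where $\theta_j=a_j-\beta_jEw(X/d_j)\in[3a_j/4,a_j]$. This is a conditional survival function with $\bar F(j)=a_j$, so $s_j=j$. In (ii), $\beta_j=d_j^2$ and (D2) holds. In (iii), the bound in (D2) holds on every bounded time interval.

The set $\{|X|\le2h_{(j)},\ j<T\le j+1\}$ has probability at most $4\beta_jh_{(j)}$. By (9), $4\beta_jh_{(j)}\le b_j\le64\beta_jh_{(j)}$. We may therefore choose $B_j$ to contain this set. The subset

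$$B_j'=\{K(-X/h_{(j)})\ge1/4,\ j<T\le j+1\}$$

has probability at least $cb_j$. Indeed, $\{K\ge1/4\}$ has positive measure, and $P(j<T\le j+1\mid X=y)\ge\beta_j/2$ for $|y|\le d_j$.

*Step 3.* We apply Lemma 6. Its condition $n_ja_j^r\to\infty$ follows from (D1), since $r<2$.

In (ii), $2L_j\le h_{(j)}^{-2/3}$, so (10) gives $\alpha(k)\le64k^{-3/2}$. Moreover $L_j/(n_ja_j)\le1/(n_jh_{(j)}^{5/3})$. This is $O(d_j)$, hence summable. It is $O(h_{(j)})$ if $\inf_nnh_n^{8/3}>0$, and then $\alpha^*(k)=O(k^{-3/2})$.

In (iii), $L_j=2^{2j+1}$ does not depend on $n_j$. Both $a_j$ and $1/(n_ja_j)$ can be made arbitrarily small, so we can ensure $\alpha+\alpha^*\le\chi$.

For infinitely many $j$, with probability at least $c$, the only uncensored observation beyond $s_j$ lies in $B_j'$ and has weight at least $a_j/4$. If also $0<l_{n_j}(0)\le1$, then $F_{n_j}(\cdot|0)$ has a jump of at least $a_j/(16h_{(j)})$. Since $F(\cdot|0)$ is continuous, $\Gamma_{n_j}(0)$ is then at least $1/4$ in (ii), and at least $2^{j-1}$ in (iii).

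*Step 4.* It remains to bound the joint densities. Let $g_j$ be the subdensity of $X$ on $B_j$, so that $g_j\le2\beta_j$ and $\sum_jg_j\le1$. Let $v_j$ be the supremum of the density of $X$ given $\{j<T\le j+1\}\setminus B_j$, a set of probability at least $a_j/4$. Then $v_j\le h_{(j)}^{-1/3}$ in (ii), and $v_j\le4$ in (iii). In both cases $\sum_j(a_jv_j^2+\beta_jv_j)<\infty$.

Put $V_i=v_j$ if site $i$ has level $j$, with $v_0=1$. Given the clusters, the $X_i$ are independent, with densities at most $\sum_j\eta_{ij}g_j/b_j+V_i$. Adding a cluster of kind $j$ either leaves the level of a site unchanged or makes it $j$. So $E(V_{i'}\mid\eta_{ij}=1)\le v_j+2EV_1$. By (9), the density of $(X_1,X_{k+1})$ is at most

$$4+8\sum_j\beta_j(v_j+2EV_1)+EV_1^2<\infty.\qquad\square$$

## Appendix

Lemmas 1–4 concern the reduced model under (C2). Their constants depend only on $\gamma$ and on the constant in (C2).

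**Lemma 1** *Put $\kappa=\gamma$ if $\gamma>1$, and $\kappa=\gamma/(2\gamma+1)$ otherwise. Let $J$ be any set of $N$ indices, let $a=P(T\in B)>0$, and let $0<\epsilon\le1$. Then*

$$P\Big(\Big|\sum_{j\in J}I(T_j\in B)-Na\Big|\ge\epsilon Na\Big)\le A\epsilon^{-2\gamma-2}(Na^r)^{-\kappa}.$$

*Proof* For $\gamma>1$ we use the Fuk–Nagaev inequality of Rio (2017, Theorem 6.2) in the following form. Let $\xi_1,\dots,\xi_N$ be centred and bounded by 1, with mixing coefficients as in (C2), and put $v=\sum_{i,j}|\mathrm{Cov}(\xi_i,\xi_j)|$. For $y>0$ and $b\ge1$,

$$P\Big(\Big|\sum_i\xi_i\Big|\ge4y\Big)\le4\Big(1+\frac{y^2}{bv}\Big)^{-b/2}+\frac{AN}b\Big(\frac by\Big)^{1+\gamma}.$$

Here $v\le N\{a+2\sum_k\min(a,\alpha(k))\}\le ANa^{1-1/\gamma}$. Take $b=2\gamma$ and $y=\epsilon Na/4$.

For $\gamma\le1$, assume that $Na^r\ge1$. Subtract from $I(T_j\in B)$ its conditional mean given $\zeta_i$, $i\le j-q$. The differences have variance at most $a$ and are uncorrelated at lags $q$ or more. The conditional means are within $2\alpha(q)$ of $a$ in $L^1$. The expected absolute deviation of the sum is thus at most $(2qNa)^{1/2}+2N\alpha(q)$. Take $q=\lceil a^{-1/\gamma}(Na^r)^{1/(2\gamma+1)}\rceil$ and use Markov's inequality. □

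The next lemma replaces the martingale bound on $\bar F_n/\bar F$ that is available for independent data (Gill 1980).

**Lemma 2** *For integers $m\ge0$ and real $N\ge1$,*

$$P\big(\bar F_n(m)>e^{6-m}\text{ for some }n\text{ with }N_n(m)\ge N\big)\le A(Ne^{-rm})^{-\kappa}.$$

*Proof* Fix an integer $0\le d<m$. Put $U=(m-d-1,m-d]$ and $\epsilon=(d+2)^{-2}$. For each integer $v\ge0$, put $y_v=N(1+\epsilon)^v$ and divide $U$ into $p_v=(v+1)^2/\epsilon$ equal cells. For each cell $(s,t]$ of this $v$th partition, require that

$$\sum_{j\in J(t,\lceil y_v\rceil)}I(s<T_j\le t)\ge(1-\epsilon)y_v(e^{-s}-e^{-t}),\qquad\sum_{j\in J(s,\lfloor y_{v+1}\rfloor)}I(T_j>s)\le(1+\epsilon)y_{v+1}e^{-s}.\tag{15}$$

We may assume that the index sets are nonempty, since otherwise $N_n(m)=0$ for all $n$. The requirements do not involve $n$. Each cell has probability at least $e^{d-m}/p_v$. By Lemma 1, the probability that one of the requirements fails is at most

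$$A\epsilon^{-2\gamma-2}\sum_{v\ge0}p_v^{1+r\kappa}\big(y_ve^{r(d-m)}\big)^{-\kappa}\le A(d+2)^Ae^{-r\kappa d}(Ne^{-rm})^{-\kappa}.$$

Summing over $d$ gives the bound in the lemma.

Suppose that all the requirements hold, and let $N_n(m)\ge N$. The intervals $P_v=\{s:y_v\le N_n(s)<y_{v+1}\}$ are disjoint and cover $U$. Retain those cells of the $v$th partition whose closures lie in $P_v$. They cover $U$ except for a set of length at most $\sum_v2/p_v\le4\epsilon$.

On a retained cell, the first sum in (15) is a lower bound for the number of uncensored observations, and the second is an upper bound for $R_n$. Since $t-s\le\epsilon$,

$$\sum_{i\le n}\frac{\delta_iI(s<T_i\le t)}{R_n(T_i)}\ge\frac{1-\epsilon}{(1+\epsilon)^2}(1-e^{s-t})\ge(1-4\epsilon)(t-s).$$

The corresponding sum over $U$ is therefore at least $1-8\epsilon$. As $8\sum_d(d+2)^{-2}<6$,

$$\bar F_n(m)\le\exp\Big\{-\sum_{i\le n}\delta_iI(T_i\le m)/R_n(T_i)\Big\}\le e^{6-m}.\qquad\square$$

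**Lemma 3** *If $\gamma>2$ and $\varphi\ge0$, then $E\sup_n\tilde S_n(\varphi)\le A(E\varphi^r)^{1/r}$.*

*Proof* Assume that $E\varphi^r=1$. For $M=2,4,8,\dots$ put

$$\mu_M(B)=\frac1M\sum_{i\ge1}\varphi(\zeta_i)I\big(T_i\in B,\ i\in J(T_i,M)\big).$$

The mean measure $\mu$ does not depend on $M$, has no atoms, and has mass at most 1. Split the time axis into the intervals $\{s:M/2\le N_n(s)<M\}$. This gives, for every $n$,

$$\tilde S_n(\varphi)\le2+4\sum_M\sup_t|(\mu_M-\mu)[0,t]|.\tag{16}$$

Fix $t$ and put $f_i=\varphi\,I(\varphi\le M^{1/4},\,T\le t,\,i\in J(T,M))$. Then $\sum_if_i^2\le M^{3/2}$. We use independent random signs $\varepsilon_i$, as Rio (2017, Chap. 1) does for density estimators. For $k\ge1$,

$$\sum_i\mathrm{Cov}\big(f_i(\zeta_i),f_{i+k}(\zeta_{i+k})\big)=E_\varepsilon\mathrm{Cov}\Big(\sum_i\varepsilon_if_i(\zeta_0),\sum_i\varepsilon_if_{i+k}(\zeta_k)\Big)\le8\sqrt3\,M^{3/2}\alpha(k)^{1/2}.$$

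Here we used $|\mathrm{Cov}(U,U')|\le8\|U\|_4\|U'\|_4\alpha(k)^{1/2}$ (Hall and Heyde 1980, Corollary A.2) and $E_\varepsilon(\sum\varepsilon_if_i)^4\le3M^3$. Hence $M^{-1}\sum_if_i(\zeta_i)$ has variance at most $AM^{-1/2}$.

The part removed by truncation has mean at most $M^{-1/(4\gamma)}$. So $E|(\mu_M-\mu)[0,t]|\le AM^{-1/(4\gamma)}$. Now use monotonicity on $\lceil M^{1/(8\gamma)}\rceil$ intervals of equal $\mu$-measure. The supremum in (16) then has mean at most $AM^{-1/(8\gamma)}$, which is summable over $M$. □

**Lemma 4** *Let $\gamma>4$, $m\ge0$, $M\ge4$ and $\rho=Me^{-rm}\ge1$. For every Borel set $B$,*

$$\sum_{i\ge1}P\Big(\zeta_i\in B,\ i\in J(T_i,2M),\sum_{j\in J(T_i,M)}I(T_j>m+1)<\tfrac14Me^{-m-1}\Big)\le A\big\{M\rho^{-2}P(\zeta_1\in B)+M^{1-\gamma}e^{4m}\big\}.$$

*Proof* Put $a=e^{-m-1}$ and $\xi_k=I(T_k>m+1)-a$. Let $w=(J,i)$ run over the countably many pairs in which $J$ is a nonempty value of $J(\cdot,2M)$ and $i\in J$. Put $g_w=I((X,T)\in B,\ J(T,2M)=J)$. Then $\sum_wg_w\le2MI_B$.

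Let $D_w$ be the set of lags $j-i$, where $j$ is among the first $M$ elements of $J$ and $|j-i|>M/8$. It has at least $M/2$ elements. Put $Z_w=(Ma)^{-1}\sum_{k\in D_w}\xi_k$. By stationarity, the left side of the lemma is at most $4^4\sum_wE[g_w(\zeta_0)Z_w^4]$.

We need a standard fact about joint cumulants. If at most five variables, bounded by 1, fall into two groups separated by a time gap $q$, their cumulant is at most $A\alpha(q)$ in absolute value. Indeed, it vanishes when the groups are made independent, and this changes each joint moment by at most $4\alpha(q)$. The cumulants of the $\xi_k$ are also at most $Aa$ in absolute value. Therefore

$$EZ_w^4\le A(Ma)^{-4}\big\{(Ma^{1-1/\gamma})^2+Ma^{1-3/\gamma}\big\}\le A\rho^{-2}.\tag{17}$$

The moment–cumulant formula gives

$$E[g_w(\zeta_0)Z_w^4]=\sum_{d=0}^4\binom4d\,\mathrm{cum}\big(g_w(\zeta_0),\underbrace{Z_w,\dots,Z_w}_{d}\big)\,EZ_w^{4-d}.$$

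By (17), the terms with $d=0$ sum over $w$ to at most $AM\rho^{-2}P(\zeta_1\in B)$, and all the factors $EZ_w^{4-d}$ are bounded.

For $d\ge1$, fix lags $k_1,\dots,k_d$ with largest absolute value $q\ge1$. The times $0,k_1,\dots,k_d$ have a gap of at least $q/4$. Apply the cumulant bound to $\sum_w\pm g_w$, with suitable signs, to obtain

$$\sum_w|\mathrm{cum}(g_w(\zeta_0),\xi_{k_1},\dots,\xi_{k_d})|\le AMq^{-\gamma}.$$

There are at most $Aq^{d-1}$ such tuples, and only $q>M/8$ occurs. The terms of order $d$ thus sum to at most

$$A(Ma)^{-d}M\sum_{q>M/8}q^{d-1-\gamma}\le AM^{1-\gamma}a^{-4}.\qquad\square$$

We now return to the original time scale and construct the censoring. A *scheme* consists of a time $\sigma<\tau_F$, a number $q\in(0,1)$, and a pattern $(z_1,\dots,z_D)$ with entries in $[\sigma,\tau_F)\cup\{\infty\}$, at least one of them infinite. Blocks of $D$ consecutive sites start at each site with probability $q$, independently of everything else. Each block assigns the values $z_1,\dots,z_D$ to its sites. Let $\hat C_i$ be the largest value assigned to site $i$, or $\sigma$ if there is none.

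**Lemma 5** *Let $\{\zeta_i\}$ be stationary and satisfy* (C2)*, with $F$ continuous, and let $E|\varphi|<\infty$. Suppose that schemes indexed by $j$, and sample sizes $n_j$, satisfy*

$$\sigma_j\uparrow\tau_F,\qquad\sum_jq_jD_j<\infty,\qquad n_j\bar F(\sigma_j)^r\to\infty.$$

*Then there is a censoring sequence satisfying* (C1)*, with $\tau_G=\tau_F$ and $\alpha^*(k)\le\sum_{j:D_j>k}q_jD_j$, such that the following hold along a subsequence of $j$.*

(i) *With probability tending to 1, for all $n\in[n_j/2,n_j]$ we have $\bar F_n(\sigma_j)\ge\bar F(\sigma_j)/4$, and $W_{in}=\bar F_n(\sigma_j)\hat W_{in}$ whenever $T_i>\sigma_j$. Here the $\hat W_{in}$ are the Kaplan–Meier weights of the sample $\{T_i:i\le n,\ T_i>\sigma_j\}$ censored by the values $\hat C_i$ of the $j$th scheme.*

(ii) *$S_{n_j}(\varphi I(T\le\sigma_j))\to E\varphi$ in probability.*

*Proof* Let $U_i$ be iid uniform on $(0,1)$ and put $C_i^{(0)}=\infty$. Suppose that an α-mixing sequence $C^{(m)}$ has been constructed, that its finite values lie below some $t_m<\tau_F$, and that $p=P(C_i^{(m)}=\infty)>0$. We choose a new index $j$ with $\sigma_j>t_m$, and then a number $\epsilon>0$.

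Put $C_i^{(m+1)}=C_i^{(m)}$ if this value is finite and no block of the $j$th scheme occupies $i$. Otherwise put $C_i^{(m+1)}=\hat C_i+\epsilon U_i$. We first study the estimators under $C^{(m+1)}$ as $j\to\infty$, with $m$ fixed. On $[0,\sigma_j]$ they do not depend on $\epsilon$.

Up to time $\sigma_j$, the data differ from those under $C^{(m)}$ only at occupied sites. These sites are independent of $\{\zeta_i\}$, and their expected proportion is at most $q_jD_j\to0$. No censoring occurs in $(t_m,\sigma_j]$. Let $G^{(m)}$ be the df of $C_i^{(m)}$. The continuity argument for (5), applied on $[0,t_m]$, gives

$$\max_{n_j/2\le n\le n_j}\ \sup_{t\le\sigma_j}|G_n(t)-G^{(m)}(t)|\to0\quad\text{in probability}.$$

Since $\bar G^{(m)}\ge p$, the ergodic theorem now gives the convergence in (ii).

By the ergodic theorem and Lemma 1, applied given $C^{(m)}$,

$$\#\{i\le n_j/2:C_i^{(m)}=\infty,\ T_i>\sigma_j\}=(1+o_P(1))\,p\,n_j\bar F(\sigma_j)/2.$$

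All these indices have $Y_i>\sigma_j$. Since $\bar F_n(\sigma_j)=\#\{i\le n:Y_i>\sigma_j\}/(n\bar G_n(\sigma_j))$, the inequality in (i) holds with probability tending to 1.

Fix $j$ so large that, with probability at least $1-2^{-m}$, this inequality holds and the error in (ii) is at most $2^{-m}$. Require also that

$$n_{j'}\{q_jD_j+\bar F(\sigma_j)\}\le2^{-m}\quad\text{for all previously chosen }j'.\tag{18}$$

Next, let $z$ range over the finitely many finite values of $\hat C_i$. Choose $\epsilon$ so small that $z+\epsilon<\tau_F$ and, with probability at least $1-2^{-m}$, no $T_i$ with $i\le n_j$ lies in any $[z,z+\epsilon]$. On that event, $C^{(m+1)}$ and $\hat C$ give the same censoring indicators and risk sets at all lifetimes beyond $\sigma_j$. The identity in (i) then follows from (4). This completes the induction step.

By the Borel–Cantelli lemma, $C_i^{(m)}$ is a.s. eventually finite and constant in $m$. Call the limit $C_i$. Its df is continuous and $\tau_G=\tau_F$. It is a function of $U_i$ and the blocks occupying $i$, so (8) bounds $\alpha^*$. By (18), the steps after the $m$th change the observed sample of size $n_j$ with probability at most $2^{-m}$. Hence (i) and (ii) hold for $\{C_i\}$. □

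**Lemma 6** *Let $\{\zeta_i\}$ come from a sparse construction and satisfy* (C2)*, and let $E|\varphi|<\infty$. Let $B_j'\subset B_j$ satisfy $\inf_jP(\zeta_1\in B_j')/b_j>0$. Suppose that $n_ja_j^r\to\infty$ and $\sum_jL_j/(n_ja_j)<\infty$. Then there is a censoring sequence satisfying* (C1)*, with $\tau_G=\tau_F$ and*

$$\alpha^*(k)\le\sum_{j:2L_j>k}\frac{4L_j}{n_ja_j},$$

*such that the following hold along a subsequence of $j$. First, $S_{n_j}(\varphi I(T\le s_j))\to E\varphi$ in probability. Second, with probability at least $c$, the sample of size $n_j$ has exactly one uncensored observation beyond $s_j$, which lies in $B_j'$ and has weight at least $a_j/4$.*

*Proof* Drop the index $j$, which we take to be large. Apply Lemma 5 with $\sigma=s_j$, $q=1/(nL\pi)$ and the alternating pattern $(\infty,\sigma,\infty,\dots,\sigma,\infty)$ of length $2L-1$. By (9), $qD\le4L/(na)$ and $nq\ge1/(2a)\to\infty$. Also $L/n\to0$.

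Call a censoring block isolated if it lies in $[1,n]$ and no other block starts within distance $4L$ of its start. The expected number of non-isolated blocks meeting $[1,n]$ is $o(nq)$. So, with probability tending to 1, at most $2nq$ blocks meet $[1,n]$ and at least $nq/2$ are isolated. Condition on such a configuration, and put $J=\{i\le n:\hat C_i=\infty\}$. Then $|J|\le2/\pi$.

Consider all possible clusters of kinds at least $j$ that occupy a site of $J$. For kind $j$, each censoring block allows at most $4L$ starting sites, so the probabilities sum to at most 8. For the higher kinds, sparseness and (9) bound the sum by

$$|J|\sum_{k>j}L_k\pi_k\le4|J|a_{j+1}\le|J|\pi\le2.$$

Call a cluster of kind $j$ good if its head is a site of $J$ in an isolated block. By parity and isolation, none of its other sites is in $J$. The probabilities of the good clusters sum to at least $nqL\pi/2=1/2$.

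By (E), with probability at least $e^{-20}/2$, exactly one of the clusters considered is present, and it is good. Its head is then the only site of $J$ with $T_i>s_j$, so $\hat W_{in}=1$. Given the clusters and the censoring, its value lies in $B_j'$ with probability bounded away from zero. Lemma 5 completes the proof. □
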